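\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square,authoryear]{natbib}
\usepackage[ruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\info}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dev}{Dev}
\def\gD{\mathcal{D}}\def\gF{\mathcal{F}}\def\gG{\mathcal{G}}
\def\vx{\bm{x}}\def\vy{\bm{y}}\def\vu{\bm{u}}\def\ve{\bm{e}}\def\vtheta{\bm{\theta}}
\def\mA{\bm{A}}\def\mB{\bm{B}}\def\mC{\bm{C}}\def\mE{\bm{E}}\def\mG{\bm{G}}
\def\mH{\bm{H}}\def\mI{\bm{I}}\def\mM{\bm{M}}\def\mP{\bm{P}}\def\mQ{\bm{Q}}
\def\mS{\bm{S}}\def\mU{\bm{U}}\def\mY{\bm{Y}}
\def\mSigma{\bm{\Sigma}}\def\mLambda{\bm{\Lambda}}

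\title{The Sample Complexity of Learning\\ Distributional Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many experiments the sampling rule must be fixed in advance, although the options available at each step are random. Ruan, Yang and Zhou formalized this as \emph{distributional optimal design}. In dimension $d$, they learned a design with deviation (expected largest standard error) $O(\sqrt{d\log d})$ from $\widetilde O(d^{16})$ samples. We determine the sample complexity of the problem up to a universal constant. For all small $\eps$ and $\delta$, $\Theta(d\log(d/\delta)/\eps^2)$ samples are necessary and sufficient to reach deviation $(1+\eps)\sqrt d$ with probability $1-\delta$. Here $\sqrt d$ is the best general bound even for a known distribution. The learner runs in polynomial time, and its sample size does not depend on the number of options, their norms, or any condition number. In contrast, for the expected largest \emph{variance}, we show that no sample size improves on the data-free design by more than a constant factor in the worst case. The upper bound rests on two results about matrix geometric means. One is a multiplicative design algorithm that converges in $O(\log d/\eps)$ rounds for any number of points. The other is a self-normalized matrix martingale inequality that assumes only first moments.
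\end{abstract}

\tableofcontents

\section{Introduction}

An adaptive learner can notice that some direction has been neglected and collect more data in it. A learner with limited adaptivity cannot. The protocol of a clinical trial, or the policy deployed for one batch of a bandit algorithm, is chosen before the subjects arrive. It has to anticipate which directions will be common and which will be scarce, and its only source for this is a pilot sample of earlier subjects. This leads to the following question.
\begin{quote}
\emph{How much of a population must be seen before a near-optimal experiment on it can be fixed?}
\end{quote}
We answer this question for linear models, with upper and lower bounds that match up to a constant factor.

\paragraph{Optimal Experiment Design.} A design on a finite set $X\subseteq\R^d$ is a distribution on $X$, and its information matrix is its second moment $\mA$. Up to scaling, least squares predicts the response at $\vx$ with variance $\vx^\top\mA^{-1}\vx$. \citet{kw} proved that some design keeps this variance at most $d$ on all of $X$. No smaller value is possible if $X$ spans $\R^d$.

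\paragraph{Distributional Optimal Design.} \citet{ryz} let the set $X$ be drawn from a distribution $\gD$. For instance, $X$ may list the feature vectors of the treatments available for one patient. A \emph{sample policy} $\pi$ assigns a design $\pi(X)$ to every set, and all sets contribute to one information matrix. We write
\begin{align}
\info_\gD(\pi)=\E_{X\sim\gD}\,\E_{\vx\sim\pi(X)}\,\vx\vx^\top,
\qquad v_\pi(X)=\max_{\vx\in X}\vx^\top\info_\gD(\pi)^{-1}\vx. \label{eq:v}
\end{align}
The \emph{variation} of $\pi$ is $\E\,v_\pi(X)$ and its \emph{deviation} is $\E\sqrt{v_\pi(X)}$. The deviation measures the expected length of the longest confidence interval, and so controls regret. Using the Kiefer--Wolfowitz design on each set separately requires no data and gives variation at most $d^2$. If $\gD$ is known, variation $d$ and hence deviation $\sqrt d$ are attainable (see, e.g., \citealp{qw,lee}). A deterministic $\gD$ shows that these values cannot be improved in general.

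\paragraph{The Learning Problem.} In applications only samples from $\gD$ are available. The {\sc CoreLearning} algorithm of \citet{ryz} reaches deviation $O(\sqrt{d\log d})$ from $O(d^{16}\log^2d)$ samples. It assumes vectors of norm at most one, sets of size $e^{O(d)}$, and a ridge $\lambda\mI$ with $\lambda>e^{-d}$ added to the information matrix. This is the main ingredient of their bandit algorithm with $O(\log\log T)$ batches. Their work leaves open how many samples are needed, whether the Kiefer--Wolfowitz constant can be learned, and whether the guarantee extends from the deviation to the variation.

\subsection{Our Contributions}

We resolve these three questions. Below, $r\le d$ bounds the dimension spanned by a single set. One can always take $r=d$, and for sets of at most $K$ points one can take $r=\min\{K,d\}$.

\begin{description}
\item[(C1)] (Informal statement of Theorem~\ref{thm:main}(a).) For every $\gD$, a polynomial-time algorithm learns a policy of deviation $(1+\eps)\sqrt d$ with probability $1-\delta$ from $O(d\log(2r/\delta)/\eps^2)$ samples. It needs no norm bound, no ridge and no bound on the size of the sets. The policy is described by $O(\log(2r/\delta)/\eps)$ matrices.
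\item[(C2)] (Informal statement of Theorem~\ref{thm:lb1}.) For all $\eps$ below a universal constant, this sample size is optimal up to a constant factor. This holds for every $\delta\le1/3$ when $r=d$, and for every $r\ge2$ at constant confidence.
\item[(C3)] (Informal statements of Theorems~\ref{thm:main}(b) and~\ref{thm:lb2}.) The variation is not learnable. For every sample size, every learner has variation $\Omega(d^2)$ with constant probability on some distribution. For fixed $1\le p<2$, reaching $(\E\,v_\pi^{p/2})^{1/p}=O(\sqrt d)$ takes $\widetilde\Theta(d^{p/(2-p)})$ samples.
\item[(C4)] (Informal statement of Theorem~\ref{thm:general}.) For sets of at most $K$ points, the upper bound extends to arbitrary function classes, with $K$ in place of $r$ and the total sensitivity of the class in place of $d$. No covering number enters the bound.
\end{description}

\begin{table}[h]
\centering
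\caption{Samples needed for unrestricted sets in $\R^d$, at constant confidence.}
\medskip
\begin{tabular}{|l|l|l|}
\hline
Criterion & \citet{ryz} & This paper\\ \hline
Deviation & value $O(\sqrt{d\log d})$ & value $(1+\eps)\sqrt d$\\
($p=1$) & UB: $O(d^{16}\log^2d)$ & UB and LB: $\Theta(d\log d/\eps^2)$\\ \hline
Fixed moment & --- & value $O(\sqrt d)$\\
($1<p<2$) & & UB: $O(d^{p/(2-p)}\log d)$, LB: $\Omega(d^{p/(2-p)})$\\ \hline
Variation & value $O(d^2)$ & value $o(d^2)$\\
($p=2$) & no samples & LB: no finite number suffices\\ \hline
\end{tabular}
\end{table}

Two limitations should be noted. Our benchmark is the Kiefer--Wolfowitz value $\sqrt d$, and particular distributions may admit a smaller deviation. Also, if a large constant factor is allowed in place of $1+\eps$, our bounds are $\Omega(d)$ and $O(d\log d)$, which differ by a logarithm.

\paragraph{Comparison of (C1) with Later Planning Algorithms.} The closest subsequent results are those of \citet{zanette} and \citet{zjz}. Both learn an exploration policy from unlabeled sets, and the latter obtain near-optimal batch regret without the requirement of \citet{ryz} that $T$ exceed a large power of $d$. Their guarantees concern an experiment of a given size $N$, and the pilot size that they require grows with $N$. They also lose logarithmic factors in the quality of the design. A single policy from (C1) serves experiments of every size.

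\paragraph{A Matrix Concentration Inequality.} Let $\mS_1,\mS_2,\dots$ be any adapted sequence of positive definite $d\times d$ matrices, with conditional means $\mB_1,\mB_2,\dots$. Theorem~\ref{thm:conc} shows that, with probability $1-\delta$, their running geometric means satisfy
\[
\mG_k\preccurlyeq (d/\delta)^{1/k}\cdot\frac{\mB_1+\dots+\mB_k}{k}\qquad\text{for all }k.
\]
The usual matrix martingale inequalities \citep{tropp11} need bounds on the increments or on their higher moments, and the variant of \citet{zjz} allows such a bound to vary with time. Here no bound is needed, and the statement is invariant under changes of coordinates.

\paragraph{Implications for Static and Collaborative Experiments.} In $K$-armed linear contextual bandits, a pilot of $O(d\log d)$ unlabeled sets lets one fixed policy reach simple regret $O(\sqrt{d\log(dK)/N})$ for every $N$ (Corollary~\ref{cor:plan}). A pilot of size $o(d/\log d)$ does not suffice (Corollary~\ref{cor:planlb}).

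The deterministic half of our argument also gives a communication protocol. Agents holding arbitrary finite point sets can find a design on their union with largest variance $(ed)^{1/k}d$ in $k$ rounds, each sending one matrix per round (Corollary~\ref{cor:collab}). The guarantee does not depend on the number of agents or points. One-round protocols of this kind are studied under the name of composable core-sets \citep{indyk}.

\subsection{Additional Related Works}

Multiplicative algorithms for optimal design go back to \citet{stt}. \citet{ccly} analyzed their averaged iterates by log-convexity, also in the presence of sketching noise. \citet{jls} applied this analysis to groups of vectors in hypergraph sparsification, and \citet{zhao} extended it to other criteria. With exact information matrices, the update in Section~\ref{sec:general} is essentially theirs, and Lemma~\ref{lem:local} follows the same argument. The iteration counts in these works depend on the number of points.

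Adding the test point to a sample before computing its leverage is an idea used by \citet{fw} and \citet{cohen}. Total sensitivity is due to \citet{ls}. The criteria that we optimize on a single set belong to the family of matrix means of \citet{kiefer} and \citet{puk}. The inductive geometric mean is from \citet{sturm}, and trace inequalities for geometric means were developed by \citet{ah}.

\citet{plb} plan experiments for classes of bounded eluder dimension. \citet{hanna} give batch algorithms by reducing stochastic contexts to a fixed action set. Among recent works, \citet{yuoh} allow the policy to react to contexts between reward updates, \citet{bkl} allow the learner to choose the contexts, and \citet{dcp} design experiments for evaluating a given list of policies.

\section{Technical Overview}

\subsection{The Learning Algorithm}

\paragraph{The Natural Approach and its Limitation.} One would like to optimize the design on the pilot and prove that its information matrix generalizes. But the policies have about $d^2$ parameters, and we have only about $d$ samples. Moreover, a single rare sample can make a direction look much better covered than it is, which is the point of a counterexample in \citet{ryz}. We use neither uniform convergence nor outlier removal.

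\paragraph{Multiplying Errors.} We split the pilot into $k$ blocks of $m$ sets. In round $j$, each set chooses a design, adds it to the information gathered from block $j$, and multiplies the weight of each point by its resulting variance. The output is the average of the $k$ policies. A single block may greatly overstate the coverage of a point. However, the factor by which it does so has conditional mean at most one, and only the geometric mean of these factors enters the analysis. For sets of $K$ points the total loss is $K^{O(1/k)}$.

A set may also contain directions that no block has seen. Including its own design keeps its variances finite, and removing this contribution at the end costs a factor $1+O(d/m)$ by Cauchy--Schwarz. This last step is available for the deviation but not for the variation.

\paragraph{From Weights to Ellipsoids.} When $K$ is exponential in $d$, the preceding method needs $d^2$ samples. We therefore replace the $K$ weights by one matrix, the geometric mean of the information matrices seen so far. In coordinates where this matrix is the identity, the set chooses in round $j$ a design that approximately maximizes $\Tr\mA^{1-1/j}$ (read as $\log\det\mA$ for $j=1$). This rule moves gradually from the Kiefer--Wolfowitz design towards the choice of the single most uncertain point. Two trace potentials, one for the optimization and one for the sampling error, then replace $K$ by $r$. Both are controlled by the Lieb--Thirring inequality.

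\subsection{The Lower Bounds}

For (C2), half of the sets offer a single coordinate, with slightly biased frequencies. The other sets offer many coordinates and must correct these biases. Missing even one underrepresented coordinate increases their deviation, and this is the source of the logarithm. For (C3), a rare set contains one scarce coordinate among many common ones. The variation contributed by such sets does not shrink with their probability, so they can be made too rare to appear in the pilot.

\section{Preliminaries}

\paragraph{Notations.} For $\mS\succcurlyeq\bm0$ we define $\vx^\top\mS^{-1}\vx=\sup_{\vu}\{2\vu^\top\vx-\vu^\top\mS\vu\}$. This agrees with the pseudo-inverse on the range of $\mS$, is infinite elsewhere, and is non-increasing in $\mS$. When it is finite, $\vx\vx^\top\preccurlyeq(\vx^\top\mS^{-1}\vx)\mS$. We extend the notation linearly to $\Tr(\mS^{-1}\mA)$ for $\mA\succcurlyeq\bm0$.

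\paragraph{The Learning Model.} Throughout, $\gD$ is a distribution on nonempty finite subsets of $\R^d$ with $\E\max_{\vx\in X}\|\vx\|^2<\infty$, so that information matrices exist. It has \emph{rank at most $r$} if $\dim\operatorname{span}X\le r$ almost surely. A learner maps a \emph{pilot} of $n$ independent sets to a sample policy. We write $\E_X$ for the expectation over a fresh $X\sim\gD$ with the pilot held fixed. With $v_\pi$ as in \eqref{eq:v}, let
\[
\info_X(\pi)=\E_{\vx\sim\pi(X)}\vx\vx^\top,\qquad \Dev_p(\pi)=\big(\E_X\,v_\pi(X)^{p/2}\big)^{1/p}.
\]
The deviation is $\Dev_1$ and the variation is $\Dev_2^2$. A ridge only decreases these quantities, so our upper bounds hold for every ridge.

\paragraph{Geometric Means.} For $\mP,\mQ\succ\bm0$ and $\alpha\in[0,1]$, let
\[
\mP\#_\alpha\mQ=\mP^{1/2}(\mP^{-1/2}\mQ\mP^{-1/2})^\alpha\mP^{1/2}.
\]
The \emph{inductive means} of $\mS_1,\mS_2,\ldots\succ\bm0$ are $\mG_0=\mI$ and $\mG_j=\mG_{j-1}\#_{1/j}\mS_j$. Thus $\mG_1=\mS_1$, and for scalars $\mG_j$ is the usual geometric mean. By Fact~\ref{fact:mean} and induction, $\mG_k\preccurlyeq\frac1k\sum_{j\le k}\mS_j$. A \emph{change of coordinates} maps every vector $\vx$ to $\mC\vx$ and every matrix $\mP$ to $\mC\mP\mC^\top$, where $\mC$ is invertible. It commutes with $\#_\alpha$ and preserves both $\vx^\top\mP^{-1}\vx$ and the eigenvalues of $\mP^{-1}\mQ$.

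\paragraph{Restriction to a Subspace.} Identify a subspace $V\subseteq\R^d$ with $\R^\rho$ through an orthonormal basis, given as the columns of $\mU$. For $\mS\succcurlyeq\bm0$, let $\mS|_V$ be the $\rho\times\rho$ Schur complement defined by
\[
\vy^\top(\mS|_V)\vy=\min\{\vu^\top\mS\vu:\mU^\top\vu=\vy\}.
\]
As a minimum of linear functions, $\mS\mapsto\mS|_V$ is concave. It is also monotone and positively homogeneous. The two variational definitions give
\begin{align}
\vx^\top\mS^{-1}\vx=\vx^\top(\mS|_V)^{-1}\vx\qquad\text{for all }\vx\in V. \label{eq:restrict}
\end{align}
In particular, $\mS|_V\succ\bm0$ if the range of $\mS$ contains $V$.

\section{The Block Framework and Multiplicative Weights}\label{sec:block}

Both of our learners split the pilot into $k$ blocks of $m$ sets. Let $\gF_j$ be the $\sigma$-field generated by the first $j$ blocks. The following lemma lists what we need to prove about a learner. In it, $\ell_j$ will be the leverage of a fresh set against block $j$, $\tau$ its leverage against the population, and $W$ the accumulated error.

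\begin{lem}\label{lem:frame}
Let $d,r\ge1$, $\delta\in(0,1)$ and $L=\ln(2er^2/\delta)$. Let $v,\tau,W,\ell_1,\dots,\ell_k$ be nonnegative functions of the pilot and of $X$, where $\ell_j$ uses only the first $j$ blocks. Suppose that almost surely
\begin{gather}
v\le(m+\tau)\,(W\ell_1\cdots\ell_k)^{1/k},\tag{P1}\label{p1}\\
\ell_j\le r\quad\text{and}\quad\E[\,\E_X\ell_j\mid\gF_{j-1}]\le d/m\quad\text{for all }j,\tag{P2}\label{p2}\\
\E_X\tau\le d\quad\text{and}\quad\E[\,\E_XW]\le er^2.\tag{P3}\label{p3}
\end{gather}
Then the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\eps\in(0,1]$, $k=\lceil8L/\eps\rceil$ and $m=\lceil8d/\eps\rceil$, then $\E_X\sqrt v\le(1+\eps)\sqrt d$.
\item[(b)] If $p\in[1,2)$, $\beta=2/p-1$, $k=\lceil4L/\beta^2\rceil$ and $m=\lceil dr^{1/\beta-1}\rceil$, then $(\E_Xv^{p/2})^{1/p}\le6\sqrt d$.
\end{enumerate}
\end{lem}

\begin{proof}
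By \eqref{p2}, the product $\prod_j(\frac md\E_X\ell_j)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta$, both this product and $\E_XW$ are at most $e^L$. Fix a pilot for which this happens. Put $\ell=(\ell_1\cdots\ell_k)^{1/k}$ and $w=W^{1/k}$. Then $\ell\le r$, and H\"older's and Jensen's inequalities give
\begin{align}
\E_X\ell\le e^{L/k}d/m,\qquad \E_Xw\le e^{L/k}.\label{eq:means}
\end{align}
Separating the cases $w\le2$ and $w>2$, we also have
\begin{align}
w\le2+2^{1-\beta k}W^\beta\qquad\text{whenever }\beta k\ge1.\label{eq:trunc}
\end{align}

\paragraph{Proof of Item (a).} Let $\eta=\eps/8$, so that $L/k\le\eta$ and $d/m\le\eta$. By \eqref{p1} and \eqref{eq:trunc} with $\beta=1$,
\[
v\le\ell\,(mw+2\tau)+2^{1-k}r\tau W.
\]
Take square roots term by term and apply Cauchy--Schwarz to each term. Since $2r\le e^L$,
\[
\E_X\sqrt v\le\sqrt{\E_X\ell\cdot\E_X(mw+2\tau)}+\sqrt{2^{1-k}rde^L}
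\le\sqrt d\,\Big(\sqrt{e^\eta(e^\eta+2\eta)}+2^{-k/2}e^L\Big).
\]
The first term in the parentheses is at most $e^\eta+\eta\le1+3\eta$. As $\eta\le1/8$ and $L\ge5/3$, the second is at most $e^{-L/(5\eta)}\le e^{-1/(3\eta)}\le3\eta$. Their sum is at most $1+\eps$.

\paragraph{Proof of Item (b).} Let $s=p/2\in[1/2,1)$, so that $\beta s=1-s$. By \eqref{p1} and \eqref{eq:trunc},
\[
v^s\le(2m\ell)^s+(2\tau\ell)^s+\big(2^{1-\beta k}r(m+\tau)\big)^sW^{1-s}.
\]
We show that each term has mean at most $(3d)^s$. For the first, this follows from Jensen's inequality, \eqref{eq:means} and $2e^{1/4}\le3$. For the second, $\E_X\ell^{1/\beta}\le r^{1/\beta-1}\E_X\ell\le e^{1/4}$, so H\"older's inequality gives
\[
\E_X(2\tau\ell)^s\le(2d)^s(\E_X\ell^{1/\beta})^{1-s}\le(3d)^s.
\]
For the third, H\"older's inequality and $r(m+d)\le3dr^{1/\beta}$ bound the mean by
\[
\big(2^{1-\beta k}r(m+d)e^{\beta L}\big)^s\le\big(d\,(6r\,e^L\,2^{-4L})^{1/\beta}\big)^s\le d^s,
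\]
where we used $6r\le e^{3L/2}$ and $2^4>e^{5/2}$. Hence $(\E_Xv^s)^{1/p}\le3\sqrt{3d}\le6\sqrt d$.
\end{proof}

\subsection{Arbitrary Function Classes}\label{sec:general}

Our first learner makes no use of linearity. Let $\gG$ be a countable family of bounded nonnegative measurable functions on a domain $\mathcal Z$. For a finite measure $\mu$, write $\mu(g)=\int g\,d\mu$ and define
\[
\sigma_\mu(z)=\sup_{g\in\gG:\,g(z)>0}\frac{g(z)}{\mu(g)},\qquad
\mathfrak S(\gG)=\sup_\mu\int\sigma_\mu\,d\mu,
\]
where an empty supremum is zero. The number $\mathfrak S(\gG)$ is the \emph{total sensitivity}. For a distribution $\gD$ on finite subsets of $\mathcal Z$, let $\mu_\pi$ be the law of the point selected by $\pi$, and set $v_\pi(X)=\max_{z\in X}\sigma_{\mu_\pi}(z)$.

If $\gG$ consists of squared differences of regression functions, then $\sigma_{\mu_\pi}(z)$ converts mean squared error under the design into squared error at $z$. The functions $(\vu^\top\vx)^2$, with $\vu$ in a countable dense set, recover \eqref{eq:v} and have $\mathfrak S\le d$. In a separable Hilbert space, the functions $\langle\vu,\vx\rangle^2+\lambda\|\vu\|^2$ give the variance of kernel ridge regression up to an additive one. Their total sensitivity is at most one plus the largest effective dimension $\Tr(\mC(\mC+\lambda\mI)^{-1})$ of a second moment operator $\mC$ on the domain.

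\begin{thm}\label{thm:general}
Suppose that $\mathfrak S(\gG)\le d$, where $d\ge1$, and that $|X|\le K$ almost surely. For $\eps\in(0,1]$ and $\delta\in(0,1)$, there is a learner that uses $O(d\log(2K/\delta)/\eps^2)$ samples and satisfies $\Dev_1(\pi)\le(1+\eps)\sqrt d$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
We discard points at which all of $\gG$ vanishes. A set containing only such points has $v_\pi=0$; it uses any fixed design, and we set $\ell_j=W=0$ for it. For every other set, let $\pi_1(X)$ be uniform and define recursively
\[
\hat\nu_j=\pi_j(X)+\sum_{X'\text{ in block }j}\pi_j(X'),\qquad
\ell_j=\E_{z\sim\pi_j(X)}\sigma_{\hat\nu_j}(z),\qquad
\pi_{j+1}(z\mid X)=\pi_j(z\mid X)\frac{\sigma_{\hat\nu_j}(z)}{\ell_j}.
\]
The learner returns $\pi=\frac1k\sum_{j\le k}\pi_j$. We verify the conditions of Lemma~\ref{lem:frame} with $r=K$.

Since $0<\sigma_{\hat\nu_j}(z)\le1/\pi_j(z\mid X)$, all weights stay positive and $\ell_j\le K$. Given $\gF_{j-1}$, the policy $\pi_j$ is fixed, and $X$ is exchangeable with the $m$ sets in block $j$. Therefore $\ell_j$ is one of $m+1$ identically distributed terms whose sum is $\int\sigma_{\hat\nu_j}d\hat\nu_j\le d$. This proves \eqref{p2}.

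Now fix $X$. The conditional mean of $\hat\nu_j$ is $\nu_j=\pi_j(X)+m\mu_{\pi_j}$. The quantity $1/\sigma_\mu(z)=\inf_g\mu(g)/g(z)$ is an infimum of linear functions of $\mu$, so $\E[\sigma_{\nu_j}(z)/\sigma_{\hat\nu_j}(z)\mid\gF_{j-1}]\le1$. Consequently
\[
W=K\sum_{z\in X}\prod_{j=1}^k\frac{\sigma_{\nu_j}(z)}{\sigma_{\hat\nu_j}(z)}
\]
has mean at most $K^2$. Let $\tau=\E_{z\sim\pi(X)}\sigma_{\mu_\pi}(z)$. Then $\E_X\tau\le d$, which gives \eqref{p3}.

Finally, the update telescopes to $\prod_j\sigma_{\hat\nu_j}(z)\le K\prod_j\ell_j$. Let $\nu=\frac1k\sum_j\nu_j=\pi(X)+m\mu_\pi$. The concavity of $1/\sigma_\mu(z)$ and the AM--GM inequality give
\[
\sigma_\nu(z)^k\le\prod_j\sigma_{\nu_j}(z)\le W\prod_j\ell_j.
\]
When $\tau$ is finite, $\nu(g)\le(m+\tau)\mu_\pi(g)$ for all $g\in\gG$. Hence $\sigma_{\mu_\pi}\le(m+\tau)\sigma_\nu$, and \eqref{p1} follows.
\end{proof}

The number of points entered this proof twice: through the initial weights and through the sum defining $W$. The next two sections remove these two occurrences for linear models.

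\section{Designs on a Single Set via Geometric Means}\label{sec:local}

In this section $X$ is a finite set of nonzero vectors spanning $\R^\rho$, and the number of rounds $k$ is fixed. For $\mG,\mA\succ\bm0$ and $1\le j\le k$, define the score
\[
s_{\mG,j}(\vx,\mA)=\frac{\vx^\top(\mG\#_{1/j}\mA)^{-1}\vx}{\Tr\big((\mG\#_{1/j}\mA)^{-1}\mA\big)}.
\]
In coordinates where $\mG=\mI$, the score is $\vx^\top\mA^{-1/j}\vx/\Tr\mA^{1-1/j}$. It averages to one under any design with information matrix $\mA$. Algorithm~\ref{alg:local} finds a design under which no score is much larger.

\begin{algorithm}[h]
\caption{{\sc LocalDesign}$(X,\mG,j)$}\label{alg:local}
$J\gets\lceil k^2\ln(2|X|)\rceil$, and let $w_1$ be uniform on $X$\;
\For{$t\gets1,2,\dots,J$}{
$\mA^{(t)}\gets\sum_{\vx\in X}w_t(\vx)\vx\vx^\top$\;
$w_{t+1}(\vx)\gets w_t(\vx)\,s_{\mG,j}(\vx,\mA^{(t)})$ for all $\vx\in X$\;
}
\KwRet{$\frac1J\sum_{t=1}^Jw_t$}
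\end{algorithm}

\begin{lem}\label{lem:local}
The design returned by Algorithm~\ref{alg:local} has an information matrix $\mA\succ\bm0$ satisfying $s_{\mG,j}(\vx,\mA)\le e^{1/k^2}$ for all $\vx\in X$.
\end{lem}

\begin{proof}
Each $w_t$ is a distribution with full support, so all the matrices are positive definite. Take coordinates with $\mG=\mI$. We claim that the score is log-convex in $\mA$.

The function $1/(\vx^\top\mA^{-1}\vx)=\min_{\vu^\top\vx=1}\vu^\top\mA\vu$ is positive and concave, so $\vx^\top\mA^{-1}\vx$ is log-convex. For $0<\alpha<1$,
\[
\vx^\top\mA^{-\alpha}\vx=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\vx^\top(\mA+t\mI)^{-1}\vx\;t^{-\alpha}\,dt,
\]
and an integral of log-convex functions is log-convex by H\"older's inequality. The denominator $\Tr\mA^{1-1/j}$ is positive and concave by Fact~\ref{fact:trace}. This proves the claim. Therefore
\[
s_{\mG,j}(\vx,\mA)^J\le\prod_{t=1}^Js_{\mG,j}(\vx,\mA^{(t)})=\frac{w_{J+1}(\vx)}{w_1(\vx)}\le|X|.\qedhere
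\]
\end{proof}

The main result of this section bounds the \emph{largest} variance on $X$ in terms of $k$ \emph{average} variances. In it, $\mA_j$ depends only on $\mS_1,\dots,\mS_{j-1}$, so $\mS_j$ may be chosen after seeing $\mA_j$.

\begin{thm}\label{thm:local}
Let $\mS_1,\dots,\mS_k\succ\bm0$ be arbitrary, with inductive means $\mG_j$. Let $\mA_j$ be the information matrix of {\sc LocalDesign}$(X,\mG_{j-1},j)$. Then
\[
\max_{\vx\in X}\,(\vx^\top\mG_k^{-1}\vx)^k\le e\rho\prod_{j=1}^k\Tr(\mS_j^{-1}\mA_j).
\]
\end{thm}

\begin{proof}
Let $\gamma=1/k^2$ and define
\[
c_j=\Tr\big((\mG_{j-1}\#_{1/j}\mA_j)^{-1}\mA_j\big),\qquad
\mE_j=c_j\,(\mG_{j-1}\#_{1/j}\mA_j),\qquad
\Psi_j=\Tr\big[(\mG_j^{-1}\mE_j)^j\big].
\]
Then $c_1=\rho$. By Lemma~\ref{lem:local}, the ellipsoid of $\mE_j$ nearly contains $X$:
\begin{align}
\vx^\top\mE_j^{-1}\vx\le e^\gamma\qquad\text{for all }\vx\in X.\label{eq:contain}
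\end{align}

\paragraph{Step I: Updating the Mean.} Take coordinates with $\mG_{j-1}=\mI$. Then $\mG_j=\mS_j^{1/j}$ and $\mE_j=c_j\mA_j^{1/j}$. The Lieb--Thirring inequality (Fact~\ref{fact:lt}) gives
\begin{align}
\Psi_j=c_j^j\,\Tr\big[(\mS_j^{-1/j}\mA_j^{1/j})^j\big]\le c_j^j\,\Tr(\mS_j^{-1}\mA_j).\label{eq:step1}
\end{align}

\paragraph{Step II: Updating the Ellipsoid.} Let $j<k$. Take coordinates in which $\mG_j=\mI$ and $\mE_j=\operatorname{diag}(b_1,\dots,b_\rho)$, and let $a_1,\dots,a_\rho$ be the diagonal entries of $\mA_{j+1}$. Averaging \eqref{eq:contain} over the design of round $j+1$ gives $\sum_ia_i/b_i\le e^\gamma$. By Fact~\ref{fact:trace} and H\"older's inequality,
\[
c_{j+1}=\Tr\mA_{j+1}^{j/(j+1)}\le\sum_ia_i^{j/(j+1)}
\le\Big(\sum_i\frac{a_i}{b_i}\Big)^{j/(j+1)}\Big(\sum_ib_i^j\Big)^{1/(j+1)}.
\]
Since $\sum_ib_i^j=\Psi_j$, we obtain
\begin{align}
c_{j+1}^{j+1}\le e^{\gamma j}\,\Psi_j.\label{eq:step2}
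\end{align}

\paragraph{Step III: Combining the Bounds.} Alternating \eqref{eq:step1} and \eqref{eq:step2} yields
\[
\Psi_k\le e^{\gamma k(k-1)/2}\rho\prod_{j=1}^k\Tr(\mS_j^{-1}\mA_j).
\]
The eigenvalues of $\mG_k^{-1}\mE_k$ are positive, so each is at most $\Psi_k^{1/k}$. With \eqref{eq:contain}, this gives $(\vx^\top\mG_k^{-1}\vx)^k\le e^{\gamma k}\Psi_k$ for all $\vx\in X$. The theorem follows because $\gamma k(k+1)/2\le1$.
\end{proof}

\subsection{Collaborative Optimal Design}

\begin{cor}\label{cor:collab}
Suppose that finitely many agents hold finite sets $X_i\subseteq\R^d\setminus\{\bm0\}$. There is a $k$-round protocol that finds a design on $\bigcup_iX_i$ with largest variance at most $(ed)^{1/k}d$. In each round, every agent sends one $d\times d$ matrix to a coordinator, who broadcasts one such matrix.
\end{cor}

\begin{proof}
Agent $i$ follows Theorem~\ref{thm:local} in $V_i=\operatorname{span}X_i$ and sends its matrix $\mA_{ij}$ in round $j$. The coordinator broadcasts the convex combination $\mM_j$ of these matrices with the largest determinant on the span of all the points. First-order optimality gives $\Tr(\mM_j^{-1}\mA_{ij})\le d$ for every $i$. Agent $i$ then sets $\mS_j=\mM_j|_{V_i}$.

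The matrix $\mM=\frac1k\sum_j\mM_j$ is the information matrix of a mixture of the agents' designs. By concavity of restriction, $\mG_k\preccurlyeq\frac1k\sum_j\mS_j\preccurlyeq\mM|_{V_i}$. Now apply Theorem~\ref{thm:local} and \eqref{eq:restrict}.
\end{proof}

\section{Concentration of Matrix Geometric Means}\label{sec:conc}

Under a first moment assumption, an arithmetic mean can exceed its expectation by a factor of order $1/\delta$ with probability $\delta$, however many terms it has. A scalar geometric mean behaves much better, because a product of nonnegative variables with conditional mean one is a martingale. We now prove a matrix version of this fact.

\begin{thm}\label{thm:conc}
Let $\mS_1,\mS_2,\dots$ be positive definite $\rho\times\rho$ random matrices adapted to a filtration $(\gF_j)$, with inductive means $\mG_j$. Suppose that $\E[\mS_j\mid\gF_{j-1}]\preccurlyeq\mB_j$, where $\mB_j\succ\bm0$ is $\gF_{j-1}$-measurable. Let $\bar\mB_j=\frac1j\sum_{i\le j}\mB_i$. Then
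\[
\Theta_0=\rho,\qquad\Theta_j=\Tr\big[(\bar\mB_j^{-1}\mG_j)^j\big]
\]
is a nonnegative supermartingale, and $\mG_j\preccurlyeq\Theta_j^{1/j}\bar\mB_j$ for $j\ge1$. In particular, with probability at least $1-\delta$, we have $\mG_j\preccurlyeq(\rho/\delta)^{1/j}\bar\mB_j$ for all $j\ge1$.
\end{thm}

\begin{proof}
Condition on $\gF_{j-1}$, which determines $\bar\mB_j$. Take coordinates with $\bar\mB_j=\mI$. Write $\mG=\mG_{j-1}$, $q=j-1$ and $\mC=\mG^{-1/2}\mS_j\mG^{-1/2}$. By Fact~\ref{fact:lt},
\[
\Theta_j=\Tr\big[(\mG\mC^{1/j})^j\big]\le\Tr(\mG^j\mC)=\Tr(\mG^q\mS_j).
\]
The right-hand side is linear in $\mS_j$, so
\begin{align}
\E[\Theta_j\mid\gF_{j-1}]\le\Tr(\mG^q\mB_j).\label{eq:onestep}
\end{align}
For $j=1$ this bound equals $\rho$. For $j\ge2$, consider the function
\[
\phi(\mB)=\Tr\big[(\mB^{-1}\mG)^q\big]=\Tr\big[(\mG^{-1/2}\mB\mG^{-1/2})^{-q}\big],\qquad\mB\succ\bm0.
\]
The second expression and Fact~\ref{fact:trace} show that $\phi$ is convex. The first shows that its derivative at $\mI$ in the direction $\mH$ is $-q\Tr(\mG^q\mH)$. Since $q\bar\mB_{j-1}+\mB_j=j\mI$,
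\[
\Theta_{j-1}=\phi(\bar\mB_{j-1})\ge\Tr\mG^q-q\Tr\big(\mG^q(\bar\mB_{j-1}-\mI)\big)=\Tr(\mG^q\mB_j).
\]
Together with \eqref{eq:onestep}, this proves the supermartingale property. The largest eigenvalue of $\bar\mB_j^{-1}\mG_j$ is at most $\Theta_j^{1/j}$, and the last claim follows from the maximal inequality for nonnegative supermartingales.
\end{proof}

\section{Putting the Pieces Together: the Optimal Learner}\label{sec:main}

Our learner is Algorithm~\ref{alg:main}. It deletes the zero vector from each set. The set $\{\bm0\}$ needs no design, and we set $\ell_j=W=\tau=0$ for it below. Only the matrices $\mM_j$ are stored. To evaluate the policy on a set $X$, one replays Lines~\ref{line:policy} and~\ref{line:mean} for that set.

\begin{algorithm}[h]
\caption{{\sc GeoDesign}}\label{alg:main}
\KwIn{A pilot consisting of $k$ blocks of $m$ sets}
For every set $X$, let $V_X=\operatorname{span}X$ and let $\mG_0(X)$ be the identity on $V_X$\;
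\For{$j\gets1,2,\dots,k$}{
Define $\pi_j(X)=\textsc{LocalDesign}(X,\mG_{j-1}(X),j)$, computed in $V_X$\;\label{line:policy}
$\mM_j\gets\sum_{X'\text{ in block }j}\info_{X'}(\pi_j)$\;
Define $\mS_j(X)=(\mM_j+\info_X(\pi_j))|_{V_X}$ and $\mG_j(X)=\mG_{j-1}(X)\#_{1/j}\mS_j(X)$\;\label{line:mean}
}
\KwRet{$\pi=\frac1k\sum_{j=1}^k\pi_j$}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\gD$ have rank at most $r$, where $r\ge1$, and let $\delta\in(0,1)$. Run Algorithm~\ref{alg:main} with the values of $k$ and $m$ from the corresponding item of Lemma~\ref{lem:frame}.
\begin{enumerate}
\item[(a)] For $\eps\in(0,1]$, it uses $O(d\log(2r/\delta)/\eps^2)$ samples, and $\Dev_1(\pi)\le(1+\eps)\sqrt d$ with probability at least $1-\delta$.
\item[(b)] For $p\in[1,2)$, it uses $O\big(d\,r^{(2p-2)/(2-p)}\log(2r/\delta)/(2-p)^2\big)$ samples, and $\Dev_p(\pi)\le6\sqrt d$ with probability at least $1-\delta$.
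\end{enumerate}
Processing a pilot set $X$, or evaluating $\pi(X)$, takes $\mathrm{poly}(|X|,d,k)$ operations on real numbers and symmetric eigendecompositions.
\end{thm}

\begin{proof}
The operation count is immediate from the two algorithms. We verify the conditions of Lemma~\ref{lem:frame} for $v=v_\pi$. Write $V=V_X$ and $\mA_j=\info_X(\pi_j)$, and omit the argument $X$ from $\mS_j$ and $\mG_j$. The range of $\mA_j$ is $V$, so $\mS_j\succ\bm0$.

\paragraph{Step I: The Leverage of a Fresh Set.} Using \eqref{eq:restrict}, define
\[
\ell_j=\Tr(\mS_j^{-1}\mA_j)=\Tr\big((\mM_j+\mA_j)^{-1}\mA_j\big)\le\operatorname{rank}\mA_j\le r.
\]
Given $\gF_{j-1}$, the policy $\pi_j$ is fixed. For a fresh $X\sim\gD$, the matrix $\mA_j$ and the $m$ summands of $\mM_j$ are therefore independent and identically distributed. Their $m+1$ leverages with respect to $\mM_j+\mA_j$ add up to the rank of this matrix. So each has conditional mean at most $d/(m+1)$, which proves \eqref{p2}.

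\paragraph{Step II: From the Blocks to the Population.} Now fix $X$. By concavity of restriction,
\[
\E[\mS_j\mid\gF_{j-1}]\preccurlyeq\mB_j:=\big(m\,\info_\gD(\pi_j)+\mA_j\big)\big|_V,
\]
and $\mB_j$ is positive definite and $\gF_{j-1}$-measurable. Let $\Theta_k$ be as in Theorem~\ref{thm:conc}, and put $W=er\,\Theta_k$. The mean of $W$ over the pilot is at most $er^2$ for every $X$.

Let $\mSigma=\info_\gD(\pi)$ and $\tau=\Tr(\mSigma^{-1}\info_X(\pi))$. A random vector lies almost surely in the range of its second moment matrix. Hence $\E_X\tau=\operatorname{rank}\mSigma\le d$, and \eqref{p3} holds. When $\tau$ is finite, $\info_X(\pi)\preccurlyeq\tau\mSigma$. Using concavity again, we get
\begin{align}
\mG_k\preccurlyeq\Theta_k^{1/k}\bar\mB_k
\preccurlyeq\Theta_k^{1/k}\big(m\mSigma+\info_X(\pi)\big)\big|_V
\preccurlyeq\Theta_k^{1/k}(m+\tau)\,\mSigma|_V.\label{eq:dominate}
\end{align}

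\paragraph{Step III: The Pointwise Bound.} By \eqref{eq:restrict}, \eqref{eq:dominate} and Theorem~\ref{thm:local},
\[
v_\pi(X)\le(m+\tau)\,\Theta_k^{1/k}\max_{\vx\in X}\vx^\top\mG_k^{-1}\vx
\le(m+\tau)\,(W\ell_1\cdots\ell_k)^{1/k}.
\]
This is \eqref{p1}. Lemma~\ref{lem:frame} gives both items, since $1/\beta-1=(2p-2)/(2-p)$.
\end{proof}

\subsection{Static Experiments for Linear Contextual Bandits}

Suppose that $|X|\le K$, that all vectors have norm at most one, and that playing $\vx$ returns $\vtheta^\top\vx$ plus independent $1$-sub-Gaussian noise, where $\|\vtheta\|\le1$. A \emph{static experiment} chooses a sample policy from a pilot without rewards, runs it on $N$ fresh sets, and outputs a decision rule $\hat\vx(\cdot)$. Its simple regret is $\E_X[\max_{\vx\in X}\vtheta^\top\vx-\vtheta^\top\hat\vx(X)]$.

\begin{cor}\label{cor:plan}
Let $\pi$ be learned by Theorem~\ref{thm:main}(a) with $\eps=1$, from $O(d\log(2\min\{K,d\}/\delta))$ sets. For any $N$, run $\pi$ for $N$ steps and then act greedily for ridge regression with $\lambda=\ln(2d/\delta)$. With probability at least $1-2\delta$ over the pilot and the played vectors, the simple regret averaged over the noise is $O(\sqrt{d\log(2dK/\delta)/N})$.
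\end{cor}

\begin{proof}
Let $\mSigma=\info_\gD(\pi)$ and $\mLambda=\lambda\mI+\sum_t\vx_t\vx_t^\top$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\log\E\,e^{-\vx_t\vx_t^\top}\preccurlyeq-\mSigma/2$. Fact~\ref{fact:tropp} gives $\E\Tr\exp(N\mSigma/2-\sum_t\vx_t\vx_t^\top)\le d$. Thus $\mLambda\succcurlyeq N\mSigma/2$ with probability at least $1-\delta$.

Given the played vectors, the prediction error at $\vx$ is a bias of size at most $(\lambda\,\vx^\top\mLambda^{-1}\vx)^{1/2}$ plus a sub-Gaussian variable with variance proxy $\vx^\top\mLambda^{-1}\vx$. So the expected largest error on $X$ is at most $(\sqrt\lambda+\sqrt{2\ln(2K)})\sqrt{2v_\pi(X)/N}$. The greedy rule loses at most twice the largest error. Averaging over $X$ and using $\Dev_1(\pi)\le2\sqrt d$ completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Fix integers $2\le r\le d$, and let $h=\lfloor r/2\rfloor$ and $b=\lfloor d/(2h)\rfloor$. Both constructions use $b$ disjoint \emph{groups} of $2h$ coordinates, which together cover at least half of all coordinates. Every set has at most $r$ elements, each a standard basis vector or zero. Learners may be randomized.

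\subsection{The Matching Lower Bound for the Deviation}

\begin{thm}\label{thm:lb1}
There is a universal $c>0$ such that the following holds for $0<\eps\le1/4800$. Suppose that a learner with $n$ samples achieves $\Dev_1(\pi)\le(1+\eps)\sqrt d$ with probability at least $1-\delta$ for every distribution on sets of size at most $r$.
\begin{enumerate}
\item[(a)] If $\delta\le1/4$, then $n\ge c\,d\ln(r)/\eps^2$.
\item[(b)] If $r=d$ and $\delta\le1/3$, then $n\ge c\,d\ln(d/\delta)/\eps^2$.
\end{enumerate}
\end{thm}

\paragraph{The Instances.} Let $\gamma=1200\eps\le1/4$. Split each group into $h$ pairs. Draw signs $\xi_i$ that are opposite within each pair, uniformly and independently across pairs. The distribution $\gD_\xi$ gives probability $(1+\gamma\xi_i)/(2d)$ to $\{\ve_i\}$ for each coordinate $i$ in a group. For each group, it gives probability $h/d$ to the set $Y$ of all its basis vectors. Each remaining coordinate appears as a singleton with probability $1/d$, and has variance $d$.

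\paragraph{The Deviation of a Group.} Fix a group and a policy. Let $a_i=2h\,\pi(\ve_i\mid Y)$. The information matrix is diagonal, with $i$-th entry $u_i/d$, where $u_i=(1+\gamma\xi_i+a_i)/2$. Both $a_i$ and $u_i$ average to one over the group. Let $\Delta=1-\min_iu_i\ge0$, so that $\sum_i|u_i-1|\le4h\Delta$. Using $u^{-1/2}\ge1-(u-1)/2$, the conditional mean of $\sqrt{v_\pi(X)/d}$ given that $X$ comes from this group is
\begin{align}
\frac{(1-\Delta)^{-1/2}}2+\frac1{4h}\sum_i(1+\gamma\xi_i)u_i^{-1/2}
\ge1+\frac\Delta4-\frac\gamma{8h}\sum_i\xi_i(u_i-1)\ge1+\frac\Delta8.\label{eq:group}
\end{align}
The choice $a_i=1-\gamma\xi_i$ makes every $u_i$ equal to one, so the optimal deviation is exactly $\sqrt d$. We say that the group \emph{fails} if $\Delta>\gamma/8$.

\begin{lem}\label{lem:fail}
If some group fails with probability at most $q\in(0,1/3]$ over the signs and the learner's output, then $n\ge d\ln(r/q)/(120\gamma^2)$.
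\end{lem}

\begin{proof}
Let $\Lambda=\{i:a_i\ge1+3\gamma/4\}$, a subset of the group determined by the output. If the group does not fail, then $a_i\ge1-\gamma\xi_i-\gamma/4$ for all $i$. In that case $\Lambda$ contains every coordinate with $\xi_i=-1$. Moreover, the $a_i$ average to one and are all at least $1-5\gamma/4$, so $|\Lambda|\le5h/4$. Hence at least $3h/4$ pairs have exactly one coordinate in $\Lambda$.

Draw a uniform pair $t$ of the group, independently of $\xi$, and let $\xi'$ be $\xi$ with the signs of this pair reversed. Let $P$ be the law of $(\xi,t,\Lambda)$ when the pilot comes from $\gD_\xi$, and $Q$ its law when the pilot comes from $\gD_{\xi'}$. Let $F$ be the event that $\Lambda$ contains all coordinates of the group with $\xi_i=-1$, and exactly one coordinate of pair $t$. We have shown that $P(F)\ge\frac34(1-q)\ge\frac12$.

Under $Q$, the pair $t$ is independent of the true signs $\xi'$ and of the output. On $F$, the set $\Lambda$ misses exactly one coordinate of the group with $\xi'_i=-1$, and this coordinate lies in pair $t$. So the group fails, and $t$ equals a value determined by $(\xi',\Lambda)$. Therefore $Q(F)\le y:=q/h\le1/3$.

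The distributions $\gD_\xi$ and $\gD_{\xi'}$ differ by exchanging two masses, so their Kullback--Leibler divergence is $\frac\gamma d\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2/d$. By data processing,
\[
\frac{3n\gamma^2}d\ge\mathrm{KL}(P\|Q)\ge\frac12\ln\frac1{4y(1-y)}\ge\frac1{40}\ln\frac3y.
\]
The last inequality holds at $y=1/3$, and the difference of its two sides is decreasing on $(0,1/3]$. Finally, $3/y=3h/q\ge r/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
If more than a $1/9$ fraction of the groups fail, then \eqref{eq:group} gives
\[
\Dev_1(\pi)/\sqrt d>1+\frac12\cdot\frac19\cdot\frac\gamma{64}>1+\eps.
\]
For Item (a), the expected fraction of failing groups is therefore at most $\frac14+\frac34\cdot\frac19=\frac13$. So Lemma~\ref{lem:fail} applies to some group with $q=1/3$. For Item (b) there is only one group, and the lemma applies with $q=\delta$.
\end{proof}

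\subsection{Higher Moments and the Variation}

\begin{thm}\label{thm:lb2}
Let $n\ge1$ and $p\in[1,2]$. For every learner with $n$ samples, there is a distribution on sets of size at most $r$ for which, with probability at least $5/12$,
\[
\Dev_p(\pi)\ge\frac{\sqrt{dr}}{90}\,\min\Big\{1,\frac d{rn}\Big\}^{1/p-1/2}.
\]
This remains true if a ridge $\lambda\mI$ with $\lambda\le1/(nd^2)$ is added to the information matrix.
\end{thm}

For $p=2$ the bound does not depend on $n$. It is attained up to a constant without data: the Kiefer--Wolfowitz design on each set satisfies $\vx\vx^\top\preccurlyeq r\,\info_X(\pi)$ for $\vx\in X$, and so has variation at most $dr$. For a ridge near $e^{-d}$, which \citet{ryz} permit, variation $o(d^2)$ requires exponentially many samples. For fixed $p<2$, fixed $C$ and $r>(90C)^2$, the theorem shows that $\Dev_p(\pi)\le C\sqrt d$ requires $\Omega(d\,r^{(2p-2)/(2-p)})$ samples. This matches Theorem~\ref{thm:main}(b) up to a factor $O(\log r)$.

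\begin{proof}
Let $\omega=\min\{1/b,1/(4n)\}$, and note that $\omega/h^2\ge1/(nd^2)\ge\lambda$. Independently in each group, choose a uniform subset $C$ of $h$ coordinates. For each of the other $h$ coordinates $i$ of the group, give probability $\omega/h$ to the set $X_i=\{\ve_l:l\in C\cup\{i\}\}$. Put the remaining mass on $\{\bm0\}$.

Let $a$ be the average of $\pi(\ve_i\mid X_i)$ over these $h$ coordinates. With probability at least $1-n\omega\ge3/4$, no pilot set comes from the group. Given this event, $\pi$ is independent of $C$. For a uniform $i\notin C$, the vector $\ve_i$ is uniform in $X_i$ given the set $X_i$. Hence $a$ has conditional mean $1/(h+1)$. Call the group \emph{neglected} if $a\le4/h$. By Markov's inequality, each group is neglected with probability at least $9/16$. It follows that, with probability at least $5/12$, at least a quarter of the groups are neglected. By averaging, the same holds for some fixed choice of the subsets.

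The information matrix is diagonal, and for $i\notin C$ its $i$-th entry is $(\omega/h)\pi(\ve_i\mid X_i)$. In a neglected group, these entries average to at most $5\omega/h^2$, including the ridge. By Jensen's inequality, the group contributes at least $\omega\,(h^2/(5\omega))^{p/2}$ to $\E_Xv_\pi^{p/2}$. Therefore
\[
\Dev_p(\pi)\ge\Big(\frac{b\omega}4\Big)^{1/p}\frac h{\sqrt{5\omega}}\ge\frac{h\sqrt b}{4\sqrt5}\,(b\omega)^{1/p-1/2}.
\]
The theorem follows from $h^2b\ge dr/12$ and $b\omega\ge\frac18\min\{1,d/(rn)\}$.
\end{proof}

The same instances bound the pilot size of static experiments from below.

\begin{cor}\label{cor:planlb}
Let $2\le K\le d$, $n\ge1$ and $N\ge nd^3$. Every static experiment with pilot size $n$ has worst-case expected simple regret $\Omega(\sqrt{\min\{dK,d^2/n\}/N})$.
\end{cor}

\begin{proof}
Use the random instance above with $r=K$ and standard Gaussian noise. Let $\Delta=h/(8\sqrt{N\omega})$. In each group, set $\theta_i=\pm\Delta$ with independent uniform signs for $i\notin C$. Set all other coordinates to zero. Then $\|\vtheta\|^2\le d\Delta^2\le1$.

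Condition on the subsets, the pilot and $\pi$, which are independent of the signs. In a neglected group, at least $h/2$ coordinates $i\notin C$ have $\pi(\ve_i\mid X_i)\le8/h$. Each is played at most $8N\omega/h^2$ times in expectation. Reversing its sign therefore changes the law of the observations by a Kullback--Leibler divergence of at most $2\Delta^2\cdot8N\omega/h^2=1/4$. By Pinsker's inequality, the decision on $X_i$ loses $\Delta$ with probability at least $1/4$. The expected simple regret is thus at least
\[
\frac{9b}{16}\cdot\frac h2\cdot\frac\omega h\cdot\frac\Delta4=\Omega\big(d\sqrt{\omega/N}\big),
\]
and $\omega=\Omega(\min\{K/d,1/n\})$.
\end{proof}

\appendix

\section{Technical Lemmas}

We list the standard results from matrix analysis that are used above.

\begin{fact}[\citealp{bhatia}]\label{fact:mean}
Let $\mP,\mQ\succ\bm0$, $\alpha\in[0,1]$, and let $\mC$ be invertible. Then
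\[
\mC(\mP\#_\alpha\mQ)\mC^\top=(\mC\mP\mC^\top)\#_\alpha(\mC\mQ\mC^\top)
\qquad\text{and}\qquad
\mP\#_\alpha\mQ\preccurlyeq(1-\alpha)\mP+\alpha\mQ.
\]
\end{fact}

\begin{fact}[\citealp{carlen}]\label{fact:trace}
If $f$ is convex on $(0,\infty)$, then $\mA\mapsto\Tr f(\mA)$ is convex on positive definite matrices, and $\Tr f(\mA)\ge\sum_if(A_{ii})$. If $f$ is concave, the map is concave and the inequality is reversed.
\end{fact}

\begin{fact}[\citealp{lt}]\label{fact:lt}
For $\mP,\mQ\succcurlyeq\bm0$ and every integer $j\ge1$, $\Tr[(\mP\mQ)^j]\le\Tr(\mP^j\mQ^j)$.
\end{fact}

\begin{fact}[\citealp{tropp12}]\label{fact:tropp}
For independent bounded symmetric random matrices $\mY_0,\dots,\mY_N$,
\[
\E\Tr\exp\Big(\sum_t\mY_t\Big)\le\Tr\exp\Big(\sum_t\log\E\,e^{\mY_t}\Big).
\]
\end{fact}

\end{document}
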